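\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sld}{\mathfrak{sl}_2(\R)}
\newcommand{\I}{\mathrm{Id}}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\arcosh}{arcosh}

\title{A Short Computation of the Lyapunov Exponent\\
of a Pair of Matrices in $\sld$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We give an elementary, self-contained computation of the maximal Lyapunov
exponent of the switched system defined by two real traceless $2\times2$
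matrices. A 2023 preprint of Agrachev and Motta states three formulas for this
exponent, each on its own range of parameters. We prove the first, find exactly
where the second holds, and show that the third fails unless the matrices are
proportional. Wherever these formulas fail, the exponent is the unique zero of
an explicit elementary function of one variable.
\\[10pt]
\noindent\textbf{Keywords.} Switched systems, Lyapunov exponents, Lyapunov
functions, bang-bang controls
\end{abstract}

\tableofcontents

\section{Introduction}

Let $A,B$ belong to $\sld$, the space of real $2\times2$ matrices with zero
trace. A \emph{control} is a measurable map $M:[0,\infty)\to\{A,B\}$. It defines
the equation
\begin{equation}\label{sys}
  \dot y=M(\tau)y,\qquad y\in\R^2,
\end{equation}
whose fundamental matrix we call $X(\tau)$. The principal, or maximal, Lyapunov
exponent of the pair is
\[
  \ell(A,B)=\sup_{M(\cdot)}\ \limsup_{T\to\infty}\frac1T\ln\|X(T)\|.
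\]
Throughout the paper
\[
  a=\tr(A^2),\qquad b=\tr(B^2),\qquad c=\tr(AB),\qquad
  \la=\sqrt{\max(a,0)/2},
\]
and the two matrices are named so that $a\ge b$.

Agrachev and Motta study $\ell(A,B)$ by classifying the Pontryagin extremals of
an optimal control problem on $\mathrm{SL}_2(\R)$. Their main theorem
\cite[Theorem 1.4]{AM} asserts that
\begin{align}
  \ell(A,B)&=\frac12\sqrt{\frac{c^2-ab}{c-\frac{a+b}2}}
    &&\text{if } c>a\ge0,\text{ or } a<0,\ c\ge\sqrt{ab};
    \tag{F1}\label{F1}\\
  \ell(A,B)&=\sqrt{a/2}
    &&\text{if } a\ge0,\ c\le a;
    \tag{F2}\label{F2}\\
  \ell(A,B)&=\frac2\pi\,
    \frac{\arcosh\big(-c/\sqrt{ab}\big)}{\sqrt{-2/a}+3\sqrt{-2/b}}
    &&\text{if } a<0,\ c\le-\sqrt{ab}.
    \tag{F3}\label{F3}
\end{align}
This statement has to be corrected before it can be proved, because
\emph{\eqref{F2} and \eqref{F3} are false in general}. For
\[
  A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
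  B=\begin{pmatrix}0&0\\-1&0\end{pmatrix}
\]
we have $a=b=0$, $c=-1$, and \eqref{F2} gives $0$. But
$\tr(e^{3A}e^{3B})=-7$, so a periodic control produces exponential growth. For
\[
  A=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
  B=\begin{pmatrix}0&-1/2\\2&0\end{pmatrix}
\]
we have $a=b=-2$, $c=-5/2$, and \eqref{F3} gives $(\ln2)/(2\pi)$. But
$e^{\pi A/2}e^{\pi B/2}=AB=\diag(-2,-1/2)$, so $\ell(A,B)\ge(\ln 2)/\pi$. Both
pairs generate $\sld$. In both, the growth comes from a product with negative
trace, whereas \cite{AM} maximizes the trace and not its modulus. These comments
concern the preprint of December 2023. We have not had access to the full text
of the later journal version \cite{AM25} and make no claim about its statement.

The correction is needed only for linearly independent $A,B$ with $c<-|a|$. For
such a pair, let $I$ be the set of $\sigma>\la$ with
$c^2-ab+2\sigma^2(a+b-2c)>0$. For $\sigma\in I$ put
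\begin{gather*}
  \delta=\sqrt{c^2-ab+2\sigma^2(a+b-2c)},\qquad
  p=\frac{\sigma(a-c)}\delta,\qquad q=\frac{\sigma(b-c)}\delta,\\
  \rho=\sqrt{\frac{2\sigma^2-c+\delta}{2\sigma^2-c-\delta}},\qquad
  t=\int_p^\infty\frac{dz}{z^2-a/2},\qquad
  s=\int_q^\infty\frac{dz}{z^2-b/2},
\end{gather*}
and
\begin{equation}\label{G}
  G(\sigma)=\ln\rho-\sigma(t+s).
\end{equation}
We check in Section 3 that $I$ is an interval and that these quantities are well
defined. Each integral is a logarithm, a reciprocal or an arccotangent,
according to the sign of $a$ or $b$.

\begin{thm}[Main Theorem]\label{main}
Let $A,B\in\sld$ and $a\ge b$. If $A,B$ are linearly dependent, then
$\ell(A,B)=\la$. If they are linearly independent, there are three cases.
\begin{enumerate}
  \item If $c>|a|$, then
  \[
    \ell(A,B)=\frac12\sqrt{\frac{c^2-ab}{c-\frac{a+b}2}}.
  \]
  \item If $|c|\le|a|$, then $a>0$ and $\ell(A,B)=\sqrt{a/2}$.
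  \item If $c<-|a|$, then $G$ has at most one zero in $I$. If it has none, then
  $\ell(A,B)=\la$. If $G(\sigma)=0$, then $\ell(A,B)=\sigma$, and this value is
  attained by the periodic control that uses $B$ for time $s$ and then $A$ for
  time $t$.
\end{enumerate}
\end{thm}

Proposition \ref{threshold} says explicitly when $G$ has a zero, and Corollary
\ref{compare} says exactly when each of \eqref{F1}--\eqref{F3} is true. In the
first example above,
$G(\sigma)=\arcosh\big(1+\frac1{2\sigma^2}\big)-2\sqrt{1+4\sigma^2}$ and
$\ell(A,B)\approx0.3314$.

The stability of planar switched systems is a classical subject, going back at
least to Filippov \cite{Fi}; see \cite{PM,SL} for recent work. The idea behind
case 3 is to compare all trajectories with a ``worst'' one, which switches where
the two vector fields are parallel. It is not ours: see \cite{Bo,BB}, and
\cite{HM,ML} for the associated Lyapunov functions. The closest work is that of
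Balde, Boscain and Mason \cite{BBM}. Their stability criterion, applied to
$A-\sigma\I$ and $B-\sigma\I$, determines $\ell(A,B)$ implicitly, and
$e^{G(\sigma)}$ corresponds to their half-turn factor $\mathcal R$. Their proof
uses a list of normal forms and the Shorten--Narendra theorem on common
quadratic Lyapunov functions \cite{SN}, and it refers to \cite{Bo,BB} for the
analysis of the worst trajectory and the value of $\mathcal R$.

Our contribution is a short complete proof, based on two choices of basis. In
cases 1 and 2 we diagonalize the convex combination of $A$ and $B$ singled out
in \cite{AM}; after a rescaling, the Euclidean norm gives the sharp bound. In
case 3 we diagonalize $(A-\sigma\I)^{-1}(B-\sigma\I)$, whose eigenvalues also
occur in \cite[Lemma 4]{BBM}. The switching lines become the coordinate axes,
and one computation covers real, imaginary and zero eigenvalues of $A$ and $B$.
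We use neither the maximum principle nor any result of the papers just cited.

Section 2 collects some elementary facts. Sections 3 and 4 contain the estimates
for case 3 and for cases 1--2 respectively. In Section 5 we deduce the Main
Theorem and compare it with \eqref{F1}--\eqref{F3}. The Appendix, which the Main
Theorem does not depend on, decides when $G$ has a zero.

\section{General properties of the exponent}

The number $\ell(A,B)$ is finite and does not depend on the basis of $\R^2$.
Constant and periodic controls give
\begin{equation}\label{lower}
  \ell(A,B)\ge\la,\qquad
  \ell(A,B)\ge\frac{\ln\spr(e^{t_1A}e^{t_2B})}{t_1+t_2}\quad(t_1,t_2>0),
\end{equation}
where $\spr$ is the spectral radius.

If $A,B$ are linearly dependent, they commute, so $X(T)=e^{t_1A}e^{t_2B}$ with
$t_1,t_2\ge0$ and $t_1+t_2=T$. Both $\|e^{\tau A}\|$ and $\|e^{\tau B}\|$ are
$O((1+\tau)e^{\la\tau})$, hence $\ell(A,B)=\la$. \emph{From now on $A,B$ are
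linearly independent}, unless we say otherwise.

\begin{lem}\label{alg}
If $a\le0$, then $c^2>ab\ge a^2$. Consequently $a>0$ in case 2 of the Main
Theorem, and $c^2>ab$ in cases 1 and 3.
\end{lem}

\begin{proof}
In the three-dimensional space $\sld$, the plane spanned by $A,B$ meets the
plane of symmetric matrices in a nonzero matrix. So the form
$\tr((xA+x'B)^2)=ax^2+2cxx'+bx'^2$ takes a positive value. When $b\le a\le0$
this forces $c^2>ab$, and clearly $ab\ge a^2$. For the last claim it remains to
note that $|c|>a>0$ implies $c^2>a^2\ge ab$.
\end{proof}

\section{\emph{Bang-bang} periodic controls}

In this section $c<-|a|$. The expression $c^2-ab+2\sigma^2(a+b-2c)$ is affine in
$\sigma^2$. It is positive at $\sigma=\la$, where it equals $(a-c)^2$ if $a\ge0$
and $c^2-ab$ if $a<0$. Thus $I$ is a nonempty open interval with left endpoint
$\la$. Fix $\sigma\in I$. Expanding, one finds
\begin{gather}
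  (2\sigma^2-c)^2-\delta^2=(2\sigma^2-a)(2\sigma^2-b),\label{id1}\\
  p^2-\frac a2=\frac{(2\sigma^2-a)(c^2-ab)}{2\delta^2},\qquad
  q^2-\frac b2=\frac{(2\sigma^2-b)(c^2-ab)}{2\delta^2},\label{id2}
\end{gather}
and all three right-hand sides are positive. Moreover $2\sigma^2-c>0$, and
\begin{equation}\label{signs}
  p>0,\qquad\text{and either } q>0 \text{ or } b<0.
\end{equation}
It follows that $\rho$, $t$, $s$ are finite, positive and smooth in $\sigma$.

\subsection{Normal form}

Write $\hat A=A-\sigma\I$ and $\hat B=B-\sigma\I$.

\begin{lem}\label{normal}
There are a basis $e_1,e_2$ of $\R^2$ and numbers $\omega>0$, $k_1>k_2>0$ with
$k_1/k_2=\rho^2$, such that in this basis
\[
  \hat B=\hat A\,\diag(k_1,k_2),\qquad
  A=\begin{pmatrix}p&-\omega\\ \omega&-p\end{pmatrix},\qquad
  B=\begin{pmatrix}-q&-k_2\omega\\ k_1\omega&q\end{pmatrix}.
\]
\end{lem}

\begin{proof}
For $N\in\sld$ we have $2\det(N-x\I)=2x^2-\tr(N^2)$. Hence $\det\hat A>0$ and
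\[
  2\det(\hat B-k\hat A)=(2\sigma^2-a)k^2-2(2\sigma^2-c)k+(2\sigma^2-b).
\]
By \eqref{id1}, the eigenvalues of $\hat A^{-1}\hat B$ and their reciprocals are
\[
  k_{1,2}=\frac{2\sigma^2-c\pm\delta}{2\sigma^2-a},\qquad
  \frac1{k_{1,2}}=\frac{2\sigma^2-c\mp\delta}{2\sigma^2-b}.
\]
They are positive and distinct, and in an eigenbasis
$\hat B=\hat A\diag(k_1,k_2)$. Taking traces gives
$-2\sigma=k_1(A_{11}-\sigma)-k_2(A_{11}+\sigma)$, that is,
\[
  A_{11}=\sigma\,\frac{k_1+k_2-2}{k_1-k_2}=p.
\]
In the same way $\hat A=\hat B\diag(1/k_1,1/k_2)$ gives $B_{11}=-q$. By
\eqref{id2}, $A_{12}A_{21}=a/2-p^2<0$. Multiplying $e_2$ by a nonzero real
number, we arrange $A_{21}=-A_{12}=\omega>0$. The off-diagonal entries of $B$
are now read from $\hat B=\hat A\diag(k_1,k_2)$.
\end{proof}

For the rest of the section we work in this basis and declare it orthonormal and
positively oriented.

\subsection{The half-turn}

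For $M\in\{A,B\}$ let $w_M(y)=\det(y,My)$. A solution of $\dot y=My$ has angular
velocity $w_M(y)/|y|^2$. Also, $w_M$ is constant along it, because $e^{\tau M}$
commutes with $M$ and has determinant $1$. Explicitly,
\[
  w_A=\omega y_1^2-2py_1y_2+\omega y_2^2,\qquad
  w_B=k_1\omega y_1^2+2qy_1y_2+k_2\omega y_2^2 .
\]
If $b<0$, then $w_B$ is positive definite, since $q^2-k_1k_2\omega^2=b/2$. So
\eqref{signs} shows that, for $y\ne0$,
\begin{equation}\label{turn}
  w_B(y)>0\ \text{ if } y_1y_2\ge0,\qquad w_A(y)>0\ \text{ if } y_1y_2\le0 .
\end{equation}

\begin{lem}\label{half}
The flow of $B$ carries $e_1$ to $\rho e_2$ through the first quadrant in time
$s$. The flow of $A$ carries $e_2$ to $-e_1$ through the second quadrant in time
$t$.
\end{lem}

\begin{proof}
By \eqref{turn}, each flow crosses its quadrant counterclockwise in finite time.
The endpoints are determined by the conservation of $w_B$ and $w_A$, since
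$w_B(e_1)=w_B(\rho e_2)$ and $w_A(e_2)=w_A(-e_1)$. On the first arc
$z=q+k_2\omega y_2/y_1$ runs from $q$ to $\infty$, with
$\dot z=k_2\omega\,w_B/y_1^2=z^2-b/2$. On the second arc $z=p-\omega y_1/y_2$
runs from $p$ to $\infty$, with $\dot z=\omega\,w_A/y_2^2=z^2-a/2$. Hence the
durations are $s$ and $t$.
\end{proof}

Thus $e^{tA}e^{sB}$ has eigenvalues $-\rho$ and $-1/\rho$. The periodic control
of the Main Theorem therefore has exponent $(\ln\rho)/(t+s)$, and
\begin{equation}\label{per}
  \ell(A,B)\ge\frac{\ln\rho}{t+s}=\sigma+\frac{G(\sigma)}{t+s}.
\end{equation}

\subsection{Upper bound for an arbitrary control}

\begin{prop}\label{upper}
If $\sigma\in I$ and $G(\sigma)\le0$, then $\ell(A,B)\le\sigma$.
\end{prop}

\begin{proof}
Write $y=rv$ with $r>0$ and $v=(\cos\theta,\sin\theta)$. The radial and angular
components of $(M-\sigma\I)v$ are $h_M=\langle v,Mv\rangle-\sigma$ and
$w_M=w_M(v)$. They are $\pi$-periodic functions of $\theta$, and \eqref{sys}
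becomes
\[
  \frac{d}{d\tau}\ln r=\sigma+h_{M(\tau)},\qquad \dot\theta=w_{M(\tau)} .
\]
By Lemma \ref{normal},
\begin{equation}\label{key}
  h_Aw_B-h_Bw_A=\det(\hat Av,\hat Bv)
  =(k_2-k_1)\det\hat A\,\cos\theta\sin\theta=-\delta\cos\theta\sin\theta .
\end{equation}
Define a $\pi$-periodic function $g$ by
\[
  g=h_B/w_B\ \text{ on } [0,\pi/2],\qquad g=h_A/w_A\ \text{ on } [\pi/2,\pi].
\]
The denominators are positive by \eqref{turn}. So \eqref{key} shows that the two
definitions agree on the axes, making $g$ continuous, and that $h_M\le g\,w_M$
for all $\theta$ and both $M\in\{A,B\}$. Therefore, for every control, every
nonzero solution of \eqref{sys} satisfies
\begin{equation}\label{bound}
  \ln\frac{r(T)}{r(0)}\le\sigma T+\int_{\theta(0)}^{\theta(T)}g(\theta)\,d\theta .
\end{equation}
Along the half-turn of Lemma \ref{half} this is an equality. Hence
$\int_0^\pi g=G(\sigma)\le0$.

Near the multiples of $\pi$ both $w_A$ and $w_B$ are positive, so $\theta$ cannot
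cross these values downwards, and $\theta(T)\ge\theta(0)-\pi$. The integral in
\eqref{bound} thus consists of a nonnegative number of full periods and a
remainder of length at most $\pi$. It is at most $\int_0^\pi|g|$ for all $T$,
which proves $\ell(A,B)\le\sigma$.
\end{proof}

\section{Constant and singular controls}

In the terminology of \cite{AM}, cases 1 and 2 correspond to a singular control
and to a constant control. Either one amounts to a fixed convex combination of
$A$ and $B$, and one statement covers both.

\begin{prop}\label{euclid}
Let $C=uA+(1-u)B$ with $0\le u\le1$ and $m=\tr(C^2)>0$. Suppose that
\[
  \tr(M^2)\le m\quad\text{and}\quad|\tr(MC)|\le m\qquad\text{for } M=A,B.
\]
Then $\ell(A,B)=\sqrt{m/2}$.
\end{prop}

\begin{proof}
Let $\nu=\sqrt{m/2}$ and choose a basis in which $C=\diag(\nu,-\nu)$. As
$n\to\infty$,
\[
  \big(e^{uA/n}e^{(1-u)B/n}\big)^n=\big(\I+C/n+O(n^{-2})\big)^n\to e^C .
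\]
By continuity of the spectral radius, \eqref{lower} gives $\ell(A,B)\ge\nu$.

Both $A-C$ and $B-C$ are multiples of $A-B$. Suppose first that the two
off-diagonal entries of $A-B$ are nonzero, and rescale one basis vector so that
they have equal modulus. Each $M\in\{A,B\}$ then has the form
\[
  M=\begin{pmatrix}\alpha&\beta\\ \pm\beta&-\alpha\end{pmatrix},\qquad
  |\alpha|=\frac{|\tr(MC)|}{2\nu}\le\nu .
\]
With the plus sign, $M$ is symmetric and its largest eigenvalue is
$\sqrt{\tr(M^2)/2}\le\nu$. With the minus sign, its symmetric part is
$\diag(\alpha,-\alpha)$. In both cases $\langle y,My\rangle\le\nu|y|^2$. Hence
$|y(T)|\le e^{\nu T}|y(0)|$ along \eqref{sys}, and $\ell(A,B)\le\nu$.

If one off-diagonal entry of $A-B$ vanishes, rescaling makes the other as small
as we wish, while still $|\alpha|\le\nu$. For each $\varepsilon>0$ we obtain a
basis with $\langle y,My\rangle\le(\nu+\varepsilon)|y|^2$ for $M=A,B$, and the
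conclusion is the same.
\end{proof}

\section{Discussion of cases}

\begin{proof}[Proof of the Main Theorem]
Dependent pairs were treated in Section 2.

\emph{Case 1.} Here $c>a\ge b$, so
\[
  C=\frac{(c-b)A+(c-a)B}{2c-a-b}
\]
is a convex combination of $A$ and $B$. Directly,
\[
  \tr(AC)=\tr(BC)=\frac{c^2-ab}{2c-a-b}=:m,
\]
and therefore $\tr(C^2)=m$. Lemma \ref{alg} gives $m>0$. Also $m\ge a\ge b$,
because $m=\tr(AC)$ is a convex combination of $a$ and $c$. Proposition
\ref{euclid} yields $\ell(A,B)=\sqrt{m/2}$, which is the required formula.

\emph{Case 2.} Here $a>0$ by Lemma \ref{alg}, and Proposition \ref{euclid}
applies with $C=A$.

\emph{Case 3.} If $G(\sigma)=0$, then \eqref{per} and Proposition \ref{upper}
show that $\ell(A,B)=\sigma$ and that the periodic control attains this value.
In particular, there is at most one zero.

Next, $G$ always takes a negative value. If $I$ is unbounded, \eqref{per} gives
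$G(\sigma)<0$ for $\sigma>\ell(A,B)$. If $I$ is bounded, then $a+b<2c$, so
$b<c<0$ and $q<0$. Thus $s\ge\int_0^\infty dz/(z^2-b/2)$, a positive constant.
At the right endpoint of $I$ we have $\delta\to0$ and $\rho\to1$, so $G<0$ near
that endpoint.

Hence, if $G$ has no zero, it is negative on all of $I$. Letting
$\sigma\downarrow\la$ in Proposition \ref{upper} gives $\ell(A,B)\le\la$, and
\eqref{lower} gives equality.
\end{proof}

The alternative in case 3 can be decided without solving any equation. The
following criterion is proved in the Appendix.

\begin{prop}\label{threshold}
Let $A,B$ be linearly independent, with $a\ge b$ and $c<-|a|$. Then $G$ has a
zero in $I$ if and only if one of the following holds:
\begin{enumerate}
  \item $a\le0$;
  \item $a=b>0$ and $c<-3a$;
  \item $a>0$, $a>b$ and
  \[
    \frac12\ln\frac{c^2-ab}{a(a-b)}
    >\la\int_{\la(b-c)/(a-c)}^\infty\frac{dz}{z^2-b/2}.
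  \]
\end{enumerate}
\end{prop}

\begin{cor}\label{compare}
Consider each of \eqref{F1}--\eqref{F3} under its own hypothesis. All three hold
for linearly dependent pairs. For linearly independent pairs, \eqref{F1} always
holds, \eqref{F2} fails exactly when $c<-a$ and one of the conditions of
Proposition \ref{threshold} is met, and \eqref{F3} always fails.
\end{cor}

\begin{proof}
For a dependent pair $c^2=ab$. This excludes $c>a\ge0$, and in the remaining
cases the relevant formula gives $\la$.

For an independent pair, Lemma \ref{alg} shows that the hypothesis of \eqref{F1}
is equivalent to $c>|a|$. The claim on \eqref{F2} follows from cases 2 and 3 of
the Main Theorem. The hypothesis of \eqref{F3} implies $c<-|a|$ and $\la=0$. As
$\sigma\downarrow0$ we have $p,q\to0$, and \eqref{per} gives
\[
  \ell(A,B)\ge\frac2\pi\,
  \frac{\arcosh\big(-c/\sqrt{ab}\big)}{\sqrt{-2/a}+\sqrt{-2/b}} .
\]
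Since $c^2>ab$, this exceeds the value in \eqref{F3}.
\end{proof}

\appendix

\section{Existence of a zero of $G$}

\begin{proof}[Proof of Proposition \ref{threshold}]
We have $(\sigma/\delta)'=(c^2-ab)/\delta^3$, the prime denoting the derivative
in $\sigma$. With \eqref{id2} this gives
\[
  t'=\frac{2(c-a)}{\delta(2\sigma^2-a)},\qquad
  s'=\frac{2(c-b)}{\delta(2\sigma^2-b)}.
\]
By the definition of $\rho$ and \eqref{id1},
\[
  \tanh\ln\rho=\frac{\delta}{2\sigma^2-c},\qquad
  \cosh\ln\rho=\frac{2\sigma^2-c}{\sqrt{(2\sigma^2-a)(2\sigma^2-b)}}.
\]
Taking the logarithmic derivative of the second identity, we get
\[
  (\ln\rho)'=\frac{2\sigma}{\delta}
  \left(2-\frac{2\sigma^2-c}{2\sigma^2-a}-\frac{2\sigma^2-c}{2\sigma^2-b}\right)
  =\sigma(t'+s').
\]
Hence $G'=-(t+s)<0$. We saw in Section 5 that $G$ takes a negative value. So it
has a zero if and only if $L=\lim_{\sigma\downarrow\la}G(\sigma)$ is positive.

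If $a<0$, then $t,s$ are bounded and $L=\arcosh(-c/\sqrt{ab})>0$.

If $a=0$, then $\rho\to\infty$, while $\sigma t=\delta/|c|$ stays bounded. So
does $\sigma s$, since $s=t$ if $b=0$ and $s$ is bounded if $b<0$. Thus
$L=+\infty$.

If $a>0$, put $\varepsilon=2\sigma^2-a$. As $\varepsilon\downarrow0$ we have
$\delta\to a-c$ and $p\to\la$, so \eqref{id1} and \eqref{id2} give
\[
  \rho^2\sim\frac{4(a-c)^2}{\varepsilon(\varepsilon+a-b)},\qquad
  e^{2\la t}=\frac{(p+\la)^2}{p^2-\la^2}
  \sim\frac{4a(a-c)^2}{\varepsilon(c^2-ab)} .
\]
In particular $(\sigma-\la)t=O(\varepsilon\ln(1/\varepsilon))\to0$. If $a=b$,
then $s=t$ and
\[
  L=\lim\ln\big(\rho e^{-2\la t}\big)=\ln\frac{-c-a}{2a},
\]
which is positive exactly when $c<-3a$. If $a>b$, then $s$ tends to the integral
in condition 3, which is finite by \eqref{id2} and \eqref{signs}, and
\[
  L=\frac12\ln\frac{c^2-ab}{a(a-b)}-\la\lim s .\qedhere
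\]
\end{proof}

\end{document}
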